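# The Number of Directions Needed for the Breakdown Point of PCS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projection Congruent Subset (PCS) scores each subset of $h$ out of $n$ observations in $\mathbb R^p$ along all $\binom hp$ hyperplanes spanned by its members. At samples in general position, its breakdown point is $(n-h+1)/n$. We study the estimators obtained when every subset is scored along a shorter list of hyperplanes, whose indexes are chosen independently of the data. For $n\geqslant 3p+8$, we characterize the lists that keep this breakdown point at all samples in general position. When $n+p$ is odd, the omitted $p$-subsets must form a partial Steiner system, so at most a fraction $1/(h-p+1)$ can be omitted. At normal samples with $p\to\infty$, $n/p\to\infty$ and $\log n=o(p)$, lists of $K\geqslant n$ random hyperplanes with $(\log K)/p\to\kappa$ give a breakdown point of order $\min(\kappa,1)$. It tends to zero when $\kappa=0$.

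*Keywords:* breakdown point, robust estimation, resampling, Steiner systems.

## 1. Introduction

A robust estimator should keep describing the bulk of a sample when some of the observations are replaced by outliers. The finite sample breakdown point (Donoho and Huber, 1983) records how many replacements it takes to carry the estimator beyond all bounds.

The PCS method of Vakili and Schmitt (2014) selects $h=\lceil (n+p+1)/2\rceil$ of $n$ observations in $\mathbb R^p$ by minimizing an incongruence index averaged over many directions. Schmitt, Öllerer and Vakili (2014) proved that, at samples in general position, the mean and covariance of the selected subset have breakdown point $(n-h+1)/n$. No affine equivariant scatter estimator does better (Davies, 1987). Their theorem uses all $\binom hp$ directions of every subset, whereas the FastPCS algorithm uses $25$ random ones by default. The small number of directions is presented by Vakili and Schmitt (2014) as an advantage of the method. We ask how far the number of directions can be reduced before the theorem fails.

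We keep the minimization over all $h$-subsets, and score each of them along at most $K$ directions whose indexes do not depend on the data. There are three results.

- For $n\geqslant3p+8$, we determine exactly which lists keep the breakdown point $(n-h+1)/n$ at every sample in general position, however ties are resolved (Theorem 1). When $n+p$ is odd, the largest fraction of directions that can be omitted lies between $1/h$ and $1/(h-p+1)$.
- To withstand a fixed fraction $\varepsilon<1/2$ of outliers at every such sample, with $n/p\to\infty$ and ties resolved unfavorably, the least $K$ is $n\binom hp/\binom{h-\lfloor\varepsilon n\rfloor}p$, up to a factor of order $p$ (Theorem 2).
- Exponentially many directions are also needed at typical samples. For normal data with $p\to\infty$, $n/p\to\infty$ and $\log n=o(p)$, and $K\geqslant n$ random directions, the breakdown point is of order $\min\{(\log K)/p,1\}$, up to $o(1)$ (Theorem 3).

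These results concern the criterion. We do not analyze the heuristic by which FastPCS generates its candidate subsets.

Related questions are well studied for algorithms that *search* among fits through $p$ observations. About $(1-\varepsilon)^{-p}$ random $p$-subsets are needed to find a clean one (Rousseeuw and Leroy, 1987). Rousseeuw (1993) built deterministic designs that always contain a clean subset, and Hawkins and Olive (2002) showed that a fixed number of starts is inadequate in large samples. Theorem 2 is in this tradition, and its counting arguments are standard for Turán systems (Sidorenko, 1995).

For PCS, however, the search is exhaustive and clean subsets are always available. Contaminated directions can hide the outliers in a subset, but that subset must still beat every clean one. Arranging this is the main work in Theorems 1 and 3.

Section 2 defines the criterion and Section 3 fixes our conventions on breakdown. Section 4 treats arbitrary samples in general position, and Section 5 treats normal samples.

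## 2. The PCS criterion with fewer directions

Let $x_1,\dots,x_n\in\mathbb R^p$, with $n>p+1>2$, and write $[n]=\{1,\dots,n\}$. For a $p$-subset $T\subset[n]$, let $\pi_T$ be the hyperplane through $\{x_i\}_{i\in T}$, and let $d_i(T)$ be the distance from $x_i$ to $\pi_T$. We also call $T$ a *direction*. For an $h$-subset $H\supset T$, put

$$
N(H,T)=\frac1h\sum_{i\in H}d_i^2(T),\qquad D(T)=\min_{|H'|=h}\frac1h\sum_{i\in H'}d_i^2(T),\qquad I(H,T)=\log\frac{N(H,T)}{D(T)} .
$$

The incongruence index $I(H,T)$ is nonnegative and affine invariant. It vanishes exactly when $H$ consists of $h$ observations closest to $\pi_T$.

A *scheme* $\mathcal F$ assigns to each $h$-subset $H$ a nonempty list $\mathcal F(H)$ of $p$-subsets of $H$. Its *size* $K$ is the length of its longest list. The selected subset $H^*$ minimizes

$$
I_{\mathcal F}(H)=\operatorname*{ave}_{T\in\mathcal F(H)}I(H,T),
$$

and $(t^*,S^*)$ are the mean and covariance of the observations in $H^*$. The original PCS lists every $p$-subset of $H$ once.

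If the points in $T$ are affinely dependent, $\pi_T$ may be any hyperplane containing them. The contaminated samples that prove our lower bounds on $K$ are in general position, so they involve neither this convention nor any convention on exact fits.

### 2.1. Illustrative example

Let $p=2$ and $n=101$, so that $h=52$. Suppose that the list of $H=\{1,\dots,52\}$ omits just two of its $1326$ lines, namely $\{1,3\}$ and $\{2,3\}$. Place $x_1$ and $x_2$ on a vertical line and $x_3$ beside it. Place the $49$ observations outside $H$ well off to one side. Now replace $x_4,\dots,x_{52}$ by outliers strung out far up the vertical line.

Every listed line is vertical or nearly so, and $H$ consists of the $52$ points closest to it. Hence $I_{\mathcal F}(H)=0$, however far the outliers go. Theorem 1 shows that the omitted pairs must be disjoint, and that this suffices. The least size that keeps the breakdown point of PCS is therefore $1326-26=1300$.

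## 3. Finite sample breakdown point

A sample $X$ is in *general position* if no hyperplane contains more than $p$ of its points. Let $X^\varepsilon$, with $\varepsilon=c/n$, range over the samples obtained by replacing at most $c$ rows of $X$. The rows that are kept are called *genuine*.

The breakdown point $\varepsilon_n^*(t^*,X)$ is the least $c/n$ for which $\|t^*(X^\varepsilon)\|$ is unbounded. Likewise, $\varepsilon_n^*(S^*,X)$ is the least $c/n$ for which the condition number of $S^*(X^\varepsilon)$ is unbounded. A scheme *resists $c$ outliers at $X$* if both quantities stay bounded.

The minimizer $H^*$ need not be unique. Under the *worst case convention*, boundedness is required of all minimizers. We use this convention unless stated otherwise. Theorems 1 and 3 also hold for every rule that picks one minimizer.

We will repeatedly use the following remark.

**Observation.** Let $z\ne0$ and $R\to\infty$. Suppose that fewer than $h$ observations have the form $Rs_iz+O(1)$, with fixed $s_i>0$, and that the others stay bounded. Then every $h$-subset containing one of the former has a diverging mean and a diverging condition number.

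Indeed, its mean and variance along $z$ diverge, while its variance in any direction orthogonal to $z$ stays bounded. In particular, no scheme resists $n-h+1$ outliers, because every $h$-subset then contains one.

## 4. Number of directions for samples in general position

**Definition 1.** Let $G\subset H$, with $|H|=h$ and $|G|\geqslant p+1$. The pair $(G,H)$ is *exposed* if the points $\{x_i\}_{i\in G}$ can be placed in general position so that the hyperplanes $\pi_T$ with $T\in\mathcal F(H)$ and $T\subset G$ are all parallel to one line.

A pair is certainly exposed if $G$ contains fewer than $p$ distinct members of $\mathcal F(H)$. Two lemmas relate exposed pairs to breakdown. The first isolates what is needed in the argument of Schmitt et al. (2014).

**Lemma 1.** *Let $X$ be in general position and $c\leqslant n-h$. Suppose that, for every $H$ and every $(h-c)$-subset $G\subset H$, the normals of the hyperplanes $\pi_T$ of $X$ with $T\in\mathcal F(H)$ and $T\subset G$ span $\mathbb R^p$. Then $\mathcal F$ resists $c$ outliers at $X$.*

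*Proof.* Every $h$-subset contains at least $h-c\geqslant p+1$ genuine points. By general position, there are constants $0<l<u$, depending only on $X$, such that $l\leqslant D(T)\leqslant u$ for every genuine $T$, and $N(H,T)\leqslant u$ for every genuine $H\supset T$. A genuine $H$ exists, so $I_{\mathcal F}(H^*)\leqslant\log(u/l)$.

All terms of this average are nonnegative. Hence $N(H^*,T)\leqslant u(u/l)^K$ for every genuine $T\in\mathcal F(H^*)$. The points of $H^*$ therefore lie in an intersection of slabs whose normals span $\mathbb R^p$. This set is bounded, and there are finitely many possibilities for it. Finally, the $p+1$ genuine points in $H^*$ keep the smallest eigenvalue of $S^*$ away from zero. ∎

The second lemma turns an exposed pair into a sample at which distant outliers are selected.

**Lemma 2.** *Let $1\leqslant c\leqslant n-h$, and let $(G,H_0)$ be exposed with $|G|=h-c$. Put $C=H_0\setminus G$ and $E=[n]\setminus H_0$. There is a sample $X$ in general position with the following property. The rows in $C$ can be sent to infinity as in the Observation, through samples in general position, with $I_{\mathcal F}(H_0)=0$ throughout.*

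*If $c=n-h$ and some member of $\mathcal F(E\cup G)$ is contained in $E$, we can also arrange that $I_{\mathcal F}(E\cup G)>0$ throughout.*

*Proof.* Write points as $(y,s)\in\mathbb R^{p-1}\times\mathbb R$, and call $s$ the height. Place $G$ as in Definition 1, with the common line vertical. Let $y_0$ be the horizontal part of the centroid of $G$. For each integer $R\geqslant1$ and each $i\in C$, place $x_i$ within $1/R$ of $(y_0,iR)$, so that $H_0$ is in general position.

Apply the map $(y,s)\mapsto(y,s/R)$, which changes no index. The image of a fixed point $(y,s)$ tends to $(y,0)$, and the image of the outlier $i$ tends to $(y_0,i)$. Along a subsequence, the image of each $\pi_T$ with $T\in\mathcal F(H_0)$ tends to a hyperplane $\pi_T^\infty$.

No $\pi_T^\infty$ is horizontal. If $T\subset G$, it is vertical. Otherwise, since $p\geqslant2$, it contains two points of different heights. The distance from $(y,0)$ to $\pi_T^\infty$ is thus the absolute value of a nonconstant affine function of $y$.

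Let $\Delta$ be the largest distance between a limit of a point of $H_0$ and one of the $\pi_T^\infty$. There is an open ball $U\subset\mathbb R^{p-1}$ on which all these finitely many distance functions exceed $\Delta+1$. Place the points of $E$ in $U\times\mathbb R$, keeping $E\cup G$ in general position. For large $R$ in the subsequence, every point of $H_0$ is strictly closer to each listed hyperplane than every point of $E$. Hence $I_{\mathcal F}(H_0)=0$.

For the second claim, let $T_1\in\mathcal F(E\cup G)$ with $T_1\subset E$. Choose a vertical hyperplane $\pi$ that meets $U\times\mathbb R$ and contains no point of $G$. When placing $E$, begin with the points of $T_1$, and put them one at a time in $\pi\cap(U\times\mathbb R)$. At each step fewer than $p$ earlier points lie on $\pi$. No hyperplane spanned by earlier points equals $\pi$, so general position can be maintained.

The distance from an outlier to $\pi=\pi_{T_1}$ tends to the distance from the centroid of $G$ to $\pi$. This is strictly less than the largest distance from a point of $G$ to $\pi$, because $G$ affinely spans $\mathbb R^p$. So $E\cup G$ is not a set of $h$ points closest to $\pi$, and $I(E\cup G,T_1)>0$.

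For each $R$, all these strict inequalities survive a small perturbation of the outliers that puts the whole sample in general position. To define $X$, fill the rows in $C$ with any points that keep general position. ∎

We can now describe all schemes for which the theorem of Schmitt et al. (2014) remains true.

**Theorem 1.** *Let $p\geqslant2$ and $n\geqslant3p+8$, and resolve ties by any rule or by the worst case convention. Then $\varepsilon_n^*(t^*,X)=(n-h+1)/n$ for every $X$ in general position if and only if every $h$-subset $H$ satisfies the following condition.*

*(a) For $n+p$ odd: no two $p$-subsets of $H$ omitted from $\mathcal F(H)$ have $p-1$ elements in common.*

*(b) For $n+p$ even: for every $(p+2)$-subset $G\subset H$, the graph on $G$ that joins $i$ and $j$ when $G\setminus\{i,j\}\in\mathcal F(H)$ has a connected component with at least $p+1$ vertices.*

*The same holds for $S^*$.*

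*Proof.* Put $c=n-h$ and $r=h-c$. Then $r=p+1$ in case (a), $r=p+2$ in case (b), and $c\geqslant r+1$. All pairs $(G,H)$ in this proof have $|G|=r$.

*Step 1: the condition says that no pair is exposed.* Any $p$ facets of a simplex have linearly independent normals. In case (a), a pair is therefore exposed exactly when at least two $p$-subsets of $G$ are omitted.

In case (b) we use the standard Gale description of $p+2$ points. If they are in general position, they have an affine dependence $\lambda$, with $\sum\lambda_i=0$ and $\sum\lambda_ix_i=0$. It is unique up to scale and has no zero entry. Conversely, every vector with zero sum and no zero entry arises in this way.

The nonzero vectors of $\mathbb R^p$ are the sums $\sum f_i\lambda_ix_i$ with $f$ nonconstant and $\sum f_i\lambda_i=0$. The vector determines $f$ up to an additive constant. It is thus parallel to $\pi_{G\setminus\{i,j\}}$ exactly when $f_i=f_j$. So the pair is exposed exactly when, for some $\lambda$, there is such an $f$ that is constant on the components of the graph.

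Suppose that a component has at least $p+1$ vertices. We may take $f=0$ on it, and then $\sum f_i\lambda_i=0$ forces $f\equiv0$. The pair is not exposed. If there is no such component, the components can be split into two classes with at least two vertices each. Take $\lambda$ with zero sum on each class, and let $f$ be the indicator of one class. This shows that the pair is exposed.

*Step 2: sufficiency.* If no pair is exposed, Lemma 1 applies at every $X$ in general position. The Observation gives the matching upper bound.

*Step 3: necessity.* Consider ordered partitions $(E,G,C)$ of $[n]$ into parts of sizes $c,r,c$. Call a partition *void* if no member of $\mathcal F(E\cup G)$ is contained in $E$.

Suppose that $(G,G\cup C)$ is exposed for some partition that is not void. In the samples of Lemma 2, the only subset free of outliers is $E\cup G$, and it is not a minimizer. Both estimators then break down under every rule for ties.

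It remains to rule out the possibility that exposed pairs exist, but that all of them give void partitions. Assume this, so that some void partition exists. Let $(E,G,C)$ be any void partition, and choose $r$-subsets $G'\subset E$ and $G''\subset C$. The pair $(G',E\cup G)$ is exposed, since $G'$ contains no listed direction. Hence $(C,\,G',\,(E\setminus G')\cup G)$ is void. Repeating this argument with $G''$ shows that

$$
\big((E\setminus G')\cup G,\ \ G'',\ \ (C\setminus G'')\cup G'\big)\tag{4.1}
$$

is void. The move from $(E,G,C)$ to (4.1) shifts three blocks cyclically, so two further moves undo it. Two partitions joined by a move are therefore either both void or both not void.

Any partition $(E_1,G_1,C_1)$ can be written in the form (4.1), with $G''=G_1$ and with arbitrary $r$-subsets $G\subset E_1$ and $G'\subset C_1$. Fix $j\in C_1$ and $i\notin C_1$. Since $c\geqslant r+1$, we can make the following choices.

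- If $i\in E_1$, take $i\notin G$ and $j\in G'$, and repeat the move with $(G'\setminus\{j\})\cup\{i\}$ in place of $G'$.
- If $i\in G_1$, take $j\notin G'$, and repeat the move with $(G''\setminus\{i\})\cup\{j\}$ in place of $G''$.

In both cases, the same starting partition leads to $(E_1,G_1,C_1)$ with $i$ and $j$ exchanged. Such exchanges thus preserve voidness. They connect all partitions, so every partition is void. But any listed $T\in\mathcal F(H)$ lies in some $c$-subset $E$ of $H$, which is a contradiction. ∎

Condition (a) says that the omitted sets form a partial Steiner system: each $(p-1)$-subset of $H$ lies in at most one of them. Let $\operatorname{pack}(h,p)$ be the largest size of such a system. For $n+p$ odd and $n\geqslant 3p+8$, the least size of a scheme that keeps the breakdown point is then exactly

$$
\binom hp-\operatorname{pack}(h,p),\qquad\text{where}\qquad \frac1h\binom hp\leqslant\operatorname{pack}(h,p)\leqslant\frac1{h-p+1}\binom hp .
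$$

The upper bound follows by counting $(p-1)$-subsets. It is attained exactly when a Steiner system $S(p-1,p,h)$ exists. The lower bound is due to Graham and Sloane (1980), who take the $p$-subsets of $[h]$ with a given sum modulo $h$.

For $n+p$ even, each graph in (b) has at least $p$ edges. Averaging over $G$ gives $K\geqslant\frac{2p}{(p+1)(p+2)}\binom hp$.

We next consider smaller numbers of outliers. Put

$$
\Lambda=\binom hp\Big/\binom{h-c}p .
$$

**Theorem 2.** *Adopt the worst case convention.*

*(a) For $1\leqslant c\leqslant n-h$, let $K^*(c)$ be the least size of a scheme that resists $c$ outliers at every sample in general position. Then*

$$
\frac\Lambda3\min\Big\{c,\frac{h-c}p\Big\}\leqslant K^*(c)\leqslant p+\frac{p(h-p)}{h-c-p}\,\Lambda\log\binom hc .
$$

*(b) For every scheme of size $K$ and every $X$ in general position, both breakdown points are at most $Kp/n$.*

*Proof.* (a) Suppose that $\mathcal F$ resists $c$ outliers at every sample in general position. By Lemma 2, every $(h-c)$-subset of $H$ contains at least $p$ distinct members of $\mathcal F(H)$. For $0\leqslant j\leqslant c$, every $(h-c+j)$-subset then contains at least $p+j$ of them. This follows by induction, on deleting one element of one member. Averaging over these subsets gives

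$$
K\binom{h-c+j}p\geqslant(p+j)\binom hp .
$$

Take $j=\min\{c,\lfloor(h-c-p+1)/p\rfloor\}$. Then $\binom{h-c+j}p\leqslant(1+1/p)^p\binom{h-c}p$ and $p+j\geqslant\min\{c,(h-c)/p\}$. This proves the lower bound.

For the upper bound, a random $(p+1)$-subset of $H$ lies in a given $(h-c)$-subset with probability $q=(h-c-p)/\{(h-p)\Lambda\}$. Draw $\lfloor q^{-1}\log\binom hc\rfloor+1$ of them independently. By a union bound, with positive probability every $(h-c)$-subset contains one. List $p$ facets of each simplex drawn, and apply Lemma 1.

(b) We may assume that $Kp\leqslant n-h$. Choose a hyperplane $\pi$ whose distances to the points of $X$ are positive and distinct. Let $H_0$ index the $h$ closest points. At most $Kp$ rows occur in $\mathcal F(H_0)$. Replace them by points in general position within $\pi$, and translate these by $Rz$, where $z\neq0$ is parallel to $\pi$.

All listed hyperplanes of $H_0$ now equal $\pi$, and the points of $H_0$ are strictly closer to $\pi$ than the others. Hence $I_{\mathcal F}(H_0)=0$, and this persists after a small perturbation into general position. Let $R\to\infty$ and use the Observation. ∎

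For $c=\lfloor\varepsilon n\rfloor$ with fixed $0<\varepsilon<1/2$ and $n/p\to\infty$, the bounds in (a) have orders $n\Lambda/p$ and $np\Lambda$, and

$$
(\log\Lambda)/p\to-\log(1-2\varepsilon).\tag{4.2}
$$

## 5. Number of directions for normal samples

The samples in Lemma 2 are tailored to the scheme. We now take normal data and random directions, and construct outliers that do not depend on the lists. By equivariance, let the rows $g_1,\dots,g_n$ of $X$ be independent $N(0,I_p)$. Throughout this section and the appendices, $p\to\infty$ and $n/p\to\infty$.

The outliers consist of a distant cluster and several layers of decoys on nested subspaces. The cluster is tight, and lies in the innermost subspace. Passing a hyperplane through many of its points shrinks the residuals of every layer at once. The resulting gain grows with the number of layers, while the cost of admitting the cluster does not.

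Fix an integer $J\geqslant1$ and positive constants $\nu<1$, $\gamma\leqslant1/8$, $\rho\leqslant1/2$ and $\tau\leqslant1/2$. For $1\leqslant j\leqslant J+1$, put

$$
w_j=\tau\rho^{j-1},\qquad \mu_j=\gamma w_j,\qquad \ell_j=\frac{\nu}{(1-\gamma)^jw_j}.
$$

Also put $w_0=\ell_0=1$ and $\mu_0=2-\sum_{j\geqslant1}\mu_j\geqslant7/4$. Choose subspaces $\mathbb R^p=W_0\supset W_1\supset\dots\supset W_J$ of dimensions $k_j=\lfloor w_jp\rfloor$, with orthogonal projectors $P_j$, and a unit vector $z\in W_J$.

Split $[n]$ into sets $V_0,\dots,V_{J+1}$ with $|V_j|=\lfloor\mu_jh\rfloor$ for $j\geqslant1$. The contaminated sample is

$$
x_i=\sqrt{\ell_j}\,P_jg_i\quad(i\in V_j,\ 0\leqslant j\leqslant J),\qquad x_i=Rz+\frac{P_Jg_i}n\quad(i\in V_{J+1}).\tag{5.1}
$$

The rows in $V_0$ are genuine. At most $\tau h/4$ rows are replaced, so every $h$-subset has at least $n/4$ genuine members. Fix an $h$-subset $H_0$ that contains all the replaced rows.

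We describe a subset $H$ by its proportions $\alpha_j=|H\cap V_j|/h$, for $1\leqslant j\leqslant J+1$. These lie in the box $\mathcal B=\prod_{j=1}^{J+1}[0,\mu_j]$. For $\alpha\in\mathcal B$, put $\sigma_j=\sum_{l\geqslant j}\alpha_l$, so that $\sigma_j\leqslant w_j/4$. Define

$$
u_0=1,\qquad u_j=\ell_j\prod_{l=1}^j\frac{w_l-\sigma_l}{w_{l-1}-\sigma_l}\quad(1\leqslant j\leqslant J),\qquad u_{J+1}=0 .
$$

The number $u_j$ will turn out to be the residual variance of layer $j$ along a typical direction of $H$. With $Z\sim N(0,1)$ and $\psi(\lambda,u)=\mathbb E(\lambda-uZ^2)_+$, set

$$
\bar N(\alpha)=1-\sigma_1+\sum_{j=1}^J\alpha_ju_j,\qquad
\bar D(\alpha)=\max_{\lambda\geqslant0}\Big\{(1-\alpha_{J+1})\lambda-\sum_{j=0}^J\mu_j\psi(\lambda,u_j)\Big\},
$$

and $\Psi=\log(\bar N/\bar D)$. Finally, let

$$
\Psi_0=\Psi(\mu_1,\dots,\mu_{J+1}),\qquad \Psi_1=\min\{\Psi(\alpha):\alpha\in\mathcal B,\ \alpha_{J+1}=0\}.
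$$

The next lemma shows that $\Psi$ favors taking in all the outliers.

**Lemma 3.** *There are absolute constants $J,\nu,\gamma,\rho$ and $\tau_0\in(0,1/2]$ such that $\Psi_0<\Psi_1$ for all $0<\tau\leqslant\tau_0$.*

*Proof.* Let $\lambda_0$ be the median of $Z^2$, and put

$$
D_0=2\,\mathbb E[Z^2;\,Z^2\leqslant\lambda_0],\qquad \chi(u)=\mathbb E[Z^2;\,uZ^2\leqslant\lambda_0]/D_0 .
$$

The function $\chi$ is continuous and decreasing, and $\chi(1)=1/2$. Choose $\nu<1$ with $\chi(\nu)<1$. Next choose $\gamma\leqslant1/8$ with $\nu(1+\gamma)<1-\gamma$. Put

$$
b=\frac{\gamma\nu}{1-\gamma}\,(1-\chi(\nu))>0,
$$

and choose $J$ with $Jb>\lambda_0/D_0$.

Write $\alpha_j=\xi_j\mu_j$ and let $(\rho,\tau)\to0$. All limits below are uniform in $\xi\in[0,1]^{J+1}$. We have $\sigma_l/w_l\to\gamma\xi_l$ and $\sigma_l/w_{l-1}\to0$. Hence, for $1\leqslant i\leqslant J$,

$$
u_i\to\bar u_i=\nu\prod_{l\leqslant i}\frac{1-\gamma\xi_l}{1-\gamma},
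$$

$$
\mu_i\frac{\partial\log u_i}{\partial\alpha_j}
=-\sum_{l\leqslant\min(i,j)}\Big(\frac{\mu_i}{w_l-\sigma_l}-\frac{\mu_i}{w_{l-1}-\sigma_l}\Big)
\to-\frac{\gamma\,\mathbf 1\{i\leqslant j\}}{1-\gamma\xi_i}.
$$

The function maximized in $\bar D$ is strictly concave in $\lambda$, and its derivative tends to $1-2\Pr(Z^2\leqslant\lambda)$. Its maximizer is therefore unique and tends to $\lambda_0$. Thus $\bar D\to D_0$, while $\bar N\to1$.

By uniqueness of the maximizer, we may differentiate $\bar D$ with $\lambda$ held fixed. Using $\partial\psi/\partial u=-\mathbb E[Z^2;uZ^2\leqslant\lambda]$, and writing $\bar u_{J+1}=0$, we obtain

$$
\frac{\partial\Psi}{\partial\alpha_j}\to\bar u_j-1+\frac{\lambda_0}{D_0}\mathbf 1\{j=J+1\}-\sum_{i=1}^{\min(j,J)}\frac{\gamma\bar u_i}{1-\gamma\xi_i}\big(\xi_i-\chi(\bar u_i)\big).\tag{5.2}
$$

Suppose that $\xi_1=\dots=\xi_{j-1}=1$. For $i<j$ we then have $\bar u_i=\nu$, and the $i$th summand equals $b$. If $j\leqslant J$, then $\nu\leqslant\bar u_j\leqslant\nu/(1-\gamma)$ and the $j$th summand is at least $-\gamma\nu/(1-\gamma)$. The limit (5.2) is thus at most $\nu(1+\gamma)/(1-\gamma)-1<0$. If $j=J+1$, it equals $-1+\lambda_0/D_0-Jb<0$.

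For all sufficiently small $\rho$ and $\tau$, we conclude that $\partial\Psi/\partial\alpha_j<0$ whenever $\xi_1=\dots=\xi_{j-1}=1$. Any minimizer of $\Psi$ on $\mathcal B$ must then have $\xi_1=1$, hence $\xi_2=1$, and so on up to $\xi_{J+1}=1$. This corner is the unique minimizer, and compactness gives $\Psi_0<\Psi_1$. ∎

The following lemma, proved in Appendix 2, links $\Psi$ to the sample.

**Lemma 4.** *Fix the constants in (5.1). There is a constant $C_1$ such that, for every $\eta>0$, there is a sequence $q_p\to0$ with the following property. For each $R$, with probability at least $1-q_p$, the outliers in (5.1) can be moved by less than $1$ so that the sample is in general position and:*

*(a) for every $H$ disjoint from $V_{J+1}$, we have $I(H,T)>\Psi_1-\eta$ for all but a fraction $q_p$ of the $T\subset H$;*

*(b) $I(H_0,T)<\Psi_0+\eta$ for all but a fraction $q_p$ of the $T\subset H_0$;*

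*(c) $I(H_0,T)<C_1$ for every $T\subset H_0$ that meets $V_{J+1}$.*

Lemmas 1, 3 and 4 together give the order of the breakdown point at normal samples.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $X$ be a sample from a nondegenerate $p$-variate normal distribution, where $p\to\infty$, $n/p\to\infty$ and $\log n=o(p)$. Let each list $\mathcal F(H)$ consist of $K$ independent uniform $p$-subsets of $H$, with the scheme independent of $X$. Suppose that $K\geqslant n$ and $(\log K)/p\to\kappa\in[0,\infty)$. Then, for every $\delta>0$, with probability tending to one,*

$$
\frac{1-e^{-\kappa}}2-\delta\ \leqslant\ \varepsilon_n^*(t^*,X),\ \varepsilon_n^*(S^*,X)\ \leqslant\ C_0\kappa+\delta,
$$

*however ties are resolved.*

*Proof.* For the upper bound, take the constants of Lemma 3 and put $C_0=1/(\gamma\rho^J\tau_0)$. We may assume that $C_0\kappa+\delta<1$. Take $\tau=\tau_0(C_0\kappa+\delta)$. The fraction of replaced rows is then below $C_0\kappa+\delta$, and $\mu_{J+1}=\kappa+\delta/C_0>\kappa$. Choose $\eta\in(0,1)$ so small that

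$$
\Psi_0+\eta+\eta C_1<(1-\eta)(\Psi_1-\eta).\tag{5.3}
$$

Fix $R$, and condition on a sample that satisfies Lemma 4. For a given $H$ covered by (a) or (b), the probability that more than $\eta K$ listed directions are exceptional is at most $2^Kq_p^{\eta K}$. There are at most $2^n\leqslant2^K$ subsets. The probability that this happens for some $H$ is thus at most $(4q_p^\eta)^K\to0$. The probability that some member of $\mathcal F(H_0)$ misses $V_{J+1}$ is at most

$$
K\exp(-p|V_{J+1}|/h)\to0 .
$$

Outside these events, $I_{\mathcal F}(H_0)$ is at most the left side of (5.3). Since indexes are nonnegative, every $H$ disjoint from $V_{J+1}$ has $I_{\mathcal F}(H)$ at least the right side. Every minimizer therefore meets $V_{J+1}$.

This has probability $1-o(1)$, uniformly in $R$. By the reverse Fatou lemma, with probability $1-o(1)$ it holds for infinitely many integers $R$. The Observation then gives breakdown.

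For the lower bound, let $c=\lfloor\varepsilon n\rfloor$ with $0<\varepsilon<(1-e^{-\kappa})/2$, and fix $X$ in general position. Fix $G\subset H$ with $|G|=h-c$. Every simplex has at least two facets that are not parallel to a given line. By averaging over simplices, at least a fraction $2/(p+1)\geqslant1/p$ of the $p$-subsets of $G$ have this property.

As long as the normals of the listed $T\subset G$ do not span $\mathbb R^p$, apply this to a line orthogonal to them. The next draw then enlarges their span with probability at least $1/(p\Lambda)$. Split the list into $p$ blocks and sum over at most $3^n$ pairs $(G,H)$. The hypothesis of Lemma 1 fails with probability at most

$$
3^np\exp\{-\lfloor K/p\rfloor/(p\Lambda)\}.
$$

By (4.2), $K/\Lambda$ grows exponentially in $p$. Since $\log n=o(p)$, this probability tends to zero. ∎

The constant $C_0$ given by the proof is large, and we do not determine its best value. For $K=o(n/p)$, Theorem 2(b) also gives a vanishing breakdown point, under the worst case convention. At normal samples, the range between $n/p$ and $n$ is covered by neither result.

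## Appendix 1: Uniform bounds for normal samples

Write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $y_i=(g_i',1)'$, let $y$ have the same law, and let $e_0$ be the last basis vector of $\mathbb R^{p+1}$. Put $\omega=(p/n)^{1/4}$.

With probability tending to one, for each $V\in\{V_0,\dots,V_J,[n]\}$ and all symmetric matrices $B$,

$$
\Big|\frac1n\sum_{i\in V}(y_i'By_i)_+-\frac{|V|}n\,\mathbb E(y'By)_+\Big|\leqslant\omega\|B\|_* .\tag{A.1}
$$

To see this, use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). They bound the expected supremum of the left side over $\|B\|_*\leqslant1$ by $4n^{-1}\mathbb E\|\sum_{i\in V}\pm y_iy_i'\|$, with independent random signs. For $m\leqslant n$,

$$
\mathbb E\Big\|\sum_{i\leqslant m}(g_ig_i'-I_p)\Big\|=O(\sqrt{np}+p)
$$

(Vershynin, 2018, Theorem 4.7.1), and $\mathbb E\|\sum_{i\leqslant m}g_i\|\leqslant\sqrt{np}$. Apply these bounds to the two sign classes, whose sizes differ by at most $\sqrt n$ on average. The expected supremum is $O(\omega^2)$, and Markov's inequality gives (A.1).

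For large $p$, (A.1) has two consequences that hold for all subsets $A\subset[n]$ at once. First, for all $v\in\mathbb R^{p+1}$,

$$
\frac1n\sum_{i=1}^n(v'y_i)^2\leqslant2\|v\|^2,\qquad\text{and}\qquad \frac1n\sum_{i\in A}|v'y_i|\geqslant\frac{\|v\|}{800}\quad\text{if }|A|\geqslant\frac n4.\tag{A.2}
$$

The upper bound is (A.1) with $B=vv'$. For the lower bound, let $\|v\|=1$ and $s=1/100$. The variable $v'y$ is normal, possibly constant, with second moment one. Its law has density at most $1$ on $[-1/2,1/2]$. Moreover,

$$
\mathbf 1\{|v'y|\leqslant s\}\leqslant\frac{(4s^2-(v'y)^2)_+}{3s^2},
$$

and the right side has mean at most $6s$. By (A.1) with $B=4s^2e_0e_0'-vv'$, at most $n/8$ indexes have $|v'y_i|\leqslant s$. This proves (A.2).

Second, for every $A$ there is a symmetric matrix $M_A$ with

$$
\|M_A\|_F\leqslant\sqrt2,\qquad \Big\|\frac1n\sum_{i\in A}(y_iy_i'-I)-M_A\Big\|\leqslant4\omega .\tag{A.3}
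$$

Indeed, $y'By$ has mean $\operatorname{tr}B$ and variance at most $2\|B\|_F^2$. Put $M=n^{-1}\sum_{i\in A}(y_iy_i'-I)$. Applying (A.1) to $\pm\{B-(\operatorname{tr}B)e_0e_0'\}$ gives

$$
\operatorname{tr}(MB)\leqslant\frac1n\sum_{i=1}^n|y_i'By_i-\operatorname{tr}B|\leqslant\sqrt2\,\|B\|_F+4\omega\|B\|_* .
$$

Obtain $M_A$ from $M$ by moving each eigenvalue toward zero by $4\omega$, stopping at zero. Then $\operatorname{tr}(MM_A)=\|M_A\|_F^2+4\omega\|M_A\|_*$. Taking $B=M_A$ proves (A.3).

## Appendix 2: Proof of Lemma 4

Typical projections of high dimensional data are nearly normal (Diaconis and Freedman, 1984), and the normal vector of a hyperplane through independent points with i.i.d. coordinates resembles a uniform one (Nguyen and Vu, 2016). We need statements of this kind for all subsets $H$ simultaneously, and we prove them directly.

Until the last step, we work with the unperturbed sample (5.1). Constants may depend on the fixed parameters of (5.1), but not on $p$, $n$, $H$ or $R$.

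Let $\tilde x_i=(x_i',1)'$. Represent a hyperplane by a unit vector $\theta=(a',a_0)'$, and put $d_i=\theta'\tilde x_i$. This rescales all distances by one factor and leaves $I$ unchanged. For $i\in V_j$ with $j\leqslant J$,

$$
d_i=(\Gamma_j\theta)'y_i,\qquad \Gamma_j=\operatorname{diag}(\sqrt{\ell_j}P_j,\,1).
$$

*Step 1: hyperplanes that meet the cluster.* By (A.2), $\max_i\|g_i\|\leqslant2\sqrt{np}$. If a hyperplane contains one point of $V_{J+1}$, then

$$
|d_i|\leqslant4\sqrt{p/n}\qquad\text{for all } i\in V_{J+1}.\tag{A.4}
$$

For such a hyperplane, (A.2) bounds $N$ by a constant. It also gives $D\geqslant800^{-2}$ for every hyperplane, since each $h$-subset has at least $n/4$ genuine members. Hence the index is less than a constant $C_1$ along every hyperplane through a point of $V_{J+1}$.

*Step 2: admissible sets.* For $U\subset[n]$ with $|U|\leqslant p$, let $s_j(U)=|U\cap(V_j\cup\dots\cup V_{J+1})|$. Call $U$ *admissible* if $s_j(U)\leqslant k_j/2$ for $1\leqslant j\leqslant J$.

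Almost surely, the points of every admissible set are linearly independent. To see this, list them from $V_{J+1}$ down to $V_0$. Each has a density on one of the subspaces $W_j$, and has fewer than $k_j$ predecessors.

Now fix $H$, with proportions $\alpha$, and draw $p$ of its members one at a time without replacement. Let $T$ be the set drawn, with hyperplane $\theta$. Let $U$ be the set of the first $p-m$ draws, where $m=\lfloor\sqrt p\rfloor$. Below, $o_P(1)$ refers to these draws. It is uniform in $H$, in $R$, and in the sample, within an event of probability $1-o(1)$ uniformly in $R$.

By Chebyshev's inequality, $s_j(T)/p$ and $s_j(U)/p$ both equal $\sigma_j+o_P(1)$. Since $\sigma_j\leqslant w_j/4$, both sets are admissible with probability $1-o(1)$.

*Step 3: the last $m$ draws.* We claim that

$$
\theta'M\theta=o_P(1)\tag{A.5}
$$

for every symmetric $M$ of bounded Frobenius norm that is determined by the sample, $H$ and $U$.

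Let $\Pi_k$ project onto the orthogonal complement of the first $k$ vectors $\tilde x_i$ drawn. Let $\Omega_k$ be the event that these vectors are linearly independent. For a fixed $v$, drawing $i$ next lowers $\|\Pi_kv\|^2$ by

$$
\frac{(v'\Pi_k\tilde x_i)^2}{\|\Pi_k\tilde x_i\|^2},
$$

with $0/0=0$. This quantity vanishes for indexes already drawn, and every other member of $H$ is drawn with probability at least $1/n$. Put $A=H\cap V_0$. On $\Omega_k$, the Cauchy–Schwarz inequality and (A.2) show that the expected decrease is at least

$$
\frac{\big(n^{-1}\sum_{i\in A}|v'\Pi_ky_i|\big)^2}{n^{-1}\sum_{i\in A}\|\Pi_ky_i\|^2}\geqslant\frac{b_0\|\Pi_kv\|^2}{p+1-k},\qquad b_0=\frac1{2\cdot800^2}.
$$

On $\Omega_p$ we have $\Pi_p=\theta\theta'$. Iterating from $k=p-m$ to $k=p-1$ gives

$$
\mathbb E\big[(\theta'v)^2\mathbf 1_{\Omega_p}\mid U\big]\leqslant\|v\|^2\prod_{k=2}^{m+1}\Big(1-\frac{b_0}k\Big)=o(1)\|v\|^2 .
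$$

Sum this over the rows $v$ of $M$, and use $|\theta'M\theta|\leqslant\|M\theta\|$. With Step 2, this proves (A.5). Taking $M=e_0e_0'$ gives $a_0=o_P(1)$ and $\|a\|^2=1+o_P(1)$.

*Step 4: the first $p-m$ draws.* Fix $1\leqslant j\leqslant J$ and an admissible $(p-m)$-subset $U\subset[n]$. For the moment, regard the sample as random. Write $s_j=s_j(U)$ and put

$$
r_j=\frac{k_j-s_j}{k_{j-1}-s_j},\qquad B=P_j-r_jP_{j-1}.
$$

Let $Q$ project onto the $m$-dimensional space $\{x_i:i\in U\}^\perp\subset\mathbb R^p$. We claim that, for a constant $C_2$,

$$
\Pr(\|QBQ\|_F>C_2)\leqslant8^{-p}.\tag{A.6}
$$

Condition on the $s_j$ points of $U$ in layers $j$ and higher. Let $L_1\subset W_j$ be their span, and let $L_2=W_{j-1}\cap L_1^\perp$. Its dimension $m'$ is at least $k_{j-1}/2$. We have $QBQ=QB_0Q$, where

$$
B_0=P_{W_j\cap L_1^\perp}-r_jP_{L_2}.
$$

The matrix $B_0$ is supported on $L_2$, has trace zero, and satisfies $\|B_0\|\leqslant1$.

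The other points of $U$ are spherical normal vectors in subspaces that contain $L_2$. Their law is invariant under rotations of $L_2$, and these rotations fix $L_1$. So $\|QB_0Q\|_F$ has the same law as

$$
f(\Theta)=\|Q\Theta'B_0\Theta Q\|_F,
$$

where $\Theta$ is an independent uniform rotation of $L_2$. Condition also on $Q$, and put $Y=\Theta'B_0\Theta$. For orthonormal $v,v_1\in L_2$,

$$
\mathbb E(v'Yv)^2=\frac{2\|B_0\|_F^2}{m'(m'+2)}\leqslant\frac2{m'},\qquad \mathbb E(v_1'Yv)^2\leqslant\frac{\mathbb E\|Yv\|^2}{m'-1}\leqslant\frac2{m'} .
$$

The projection of the range of $Q$ onto $L_2$ has dimension at most $m$. Summing over an orthonormal basis of it gives $\mathbb Ef^2\leqslant2m^2/m'=O(1)$.

The function $f$ is $2$-Lipschitz in the Frobenius metric. Concentration on the rotation group (Meckes, 2019, Theorem 5.17) gives $\Pr(f>\mathbb Ef+x)\leqslant\exp(-b_1m'x^2)$ for such functions, with an absolute constant $b_1>0$. Since $m'$ is at least a fixed multiple of $p$, a large enough $C_2$ gives (A.6).

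Call an admissible $U$ *bad* if $\|QBQ\|_F>C_2$ for some $j$. By (A.6) and Markov's inequality, with probability at least $1-J2^{-p}$, at most a fraction $4^{-p}$ of all $(p-m)$-subsets of $[n]$ are bad. For large $p$,

$$
\binom n{p-m}\leqslant3^p\binom h{p-m}.
$$

Hence, within *every* $H$, the bad fraction is at most $(3/4)^p$. We restrict the sample to this event and return to the random draws.

Extend $B$ and $Q$ by zero to $\mathbb R^{p+1}$. For admissible $U$, the matrix $\Pi_{p-m}-Q$ is a projector of rank one. If $U$ is not bad, then $M=\Pi_{p-m}B\,\Pi_{p-m}$ satisfies $\|M\|_F\leqslant C_2+2$. Since $\theta'M\theta=a'Ba$, (A.5) gives

$$
\|P_ja\|^2=r_j\|P_{j-1}a\|^2+o_P(1).
$$

By Step 2, $r_j=(w_j-\sigma_j)/(w_{j-1}-\sigma_j)+o_P(1)$. Induction on $j$ now yields

$$
\ell_j\|P_ja\|^2=u_j+o_P(1),\qquad 0\leqslant j\leqslant J.\tag{A.7}
$$

*Step 5: the index.* Put $\alpha_0=1-\sigma_1$. For $0\leqslant j\leqslant J$, apply (A.3) with $A=H\cap V_j$, and (A.5) with $M=\Gamma_jM_A\Gamma_j$. Together with (A.7), these give

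$$
\frac1h\sum_{i\in H\cap V_j}d_i^2=\alpha_ju_j+o_P(1).\tag{A.8}
$$

For the denominator, we use the identity

$$
D(T)=\max_{\lambda\geqslant0}\Big\{\lambda-\frac1h\sum_{i=1}^n(\lambda-d_i^2)_+\Big\},\tag{A.9}
$$

in which the maximum is attained at the $h$th smallest $d_i^2$. Apply (A.1) with $B=\lambda e_0e_0'-\Gamma_j\theta\theta'\Gamma_j$. By (A.7) and $a_0=o_P(1)$, uniformly in $\lambda\geqslant0$,

$$
\frac1h\sum_{i\in V_j}(\lambda-d_i^2)_+=\mu_j\psi(\lambda,u_j)+(1+\lambda)\,o_P(1),\qquad 0\leqslant j\leqslant J.
$$

Since $\mu_0\psi(\lambda,1)\geqslant\frac74(\lambda-1)$, the maxima defining $\bar D$ and, with probability $1-o(1)$, $D(T)$ are attained in $[0,4]$.

If $H$ is disjoint from $V_{J+1}$, then (A.8) gives $N(H,T)=\bar N(\alpha)+o_P(1)$. Dropping the terms of $V_{J+1}$ from (A.9) gives $D(T)\leqslant\bar D(\alpha)+o_P(1)$. Thus $I(H,T)\geqslant\Psi_1-o_P(1)$.

If $H=H_0$, then $\alpha\to(\mu_1,\dots,\mu_{J+1})$, and $T$ meets $V_{J+1}$ with probability $1-o(1)$. By (A.4), the cluster contributes $o(1)$ to $N$, and $\mu_{J+1}\lambda+o(1)$ to the normalized sum in (A.9). Thus $I(H_0,T)=\Psi_0+o_P(1)$. This proves (a) and (b) for the sample (5.1), with all inadmissible $T$ counted as exceptional.

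*Step 6: general position.* The hyperplane of an admissible $T$ depends continuously on the sample, and $D$ is bounded away from zero. The finitely many strict inequalities in (a) and (b) therefore survive every sufficiently small perturbation of the outliers.

If $T$ meets $V_{J+1}$, every limit of its perturbed hyperplanes passes through an unperturbed point of $V_{J+1}$. By Step 1 and compactness of the unit sphere, (c) also holds for all sufficiently small perturbations. We choose one that puts the sample in general position. ∎
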